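# Optimal breakdown point of general posteriors in the ordinal response model under vague priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Bayesian inference for ordered categorical data is commonly obtained by replacing the log-likelihood with a robust additive loss. In this article, we determine how much robustness this approach can deliver when there is no prior information on the coefficients. Suppose that, with $p$ covariates, a loss gives a proper posterior under the flat prior for even one data set of size $n$. We prove that $\lceil n/p\rceil$ outliers can then overturn the sign of any effect, on every data set. Only a monotonicity condition on the tails of the loss is needed, and the bound is attained. The optimal breakdown point of such coherent, equivariant posteriors is therefore $1/(p+1)$ up to rounding. For losses that couple $q$ observations, it tends to $1/(1+p^{1/q})$. The upper bounds hold in any regression model with a linear predictor. We then examine two ways around the bound. Under a proper normal prior, the density-power and $\gamma$-posteriors undergo a sharp transition in the dimension and escape to infinity, although the standard posterior remains consistent. Under an objective prior that depends on the whole design, we obtain robustness to a fraction of outliers that does not depend on the dimension.

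## 1 Introduction

The ordinal response model (McCullagh, 1980) is the usual regression model for ratings, disease stages and other ordered responses. Its response is bounded, so a gross outlier is an observation whose covariates are remote and disagree with its category. Such observations are dangerous because they can erase a true effect. Croux et al. (2002) showed this for the maximum likelihood estimator in logistic regression.

There are two main Bayesian remedies for outliers. The first uses very heavy-tailed errors and yields posterior robustness, which means that remote responses are eventually ignored (Desgagné, 2015; Gagnon et al., 2020). Those results keep the covariates fixed. Pia and Vanhatalo (2026) found that outlying covariates are not rejected in mixed Poisson regression.

The second remedy is the general posterior of Bissiri et al. (2016), which updates a prior with an additive loss. Additivity makes the update coherent: processing the data sequentially or all at once gives the same answer. The usual losses come from the density-power and $\gamma$-divergences (Basu et al., 1998; Fujisawa and Eguchi, 2008; Ghosh and Basu, 2016; Nakagawa and Hashimoto, 2020). Hashimoto and Sugasawa (2020) use a non-additive, "synthetic" variant.

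Momozaki and Nakagawa (2023) studied both remedies in the ordinal response model. They concluded that no link function makes the standard posterior robust, and that the divergence posteriors are robust under a proper prior. They left the choice of an objective prior open. They also reported that Markov chain draws from their posteriors move far from the truth as $p$ grows, particularly beyond about fifteen.

Hooker and Vidyashankar (2014) noted that a bounded criterion needs a proper prior. However, many losses lie between the log-likelihood and the bounded ones. It is natural to hope that one of them is highly robust and needs no prior information. Among point estimators, equivariance and high breakdown are compatible (Rousseeuw, 1984).

In this article, we show that this hope fails, and we find the exact trade-off: **each outlier that an additive loss can withstand costs $p$ observations.** Theorem 1 gives the bound and Theorem 2 attains it. Both also cover losses built from groups of $q$ observations, and they show that a constant breakdown point needs $q$ of order at least $\log p$.

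Bounds of order $1/p$ are classical for monotone M-estimators of scatter and generalized M-estimators of regression (Maronna, 1976; Maronna et al., 1979). Dümbgen and Tyler (2005) study pairwise versions for scatter. In regression, redescending losses overcome those bounds, whereas our bound applies to redescending losses too. Counting powers to decide propriety is familiar from Fernández and Steel (1999). To our knowledge, no breakdown bound has been given for general posteriors as a class.

Two further results describe what happens when equivariance or coherence is given up. Theorem 3 locates the dimension at which the three posteriors of Momozaki and Nakagawa (2023) fail under a normal prior. Its proof compares fit with prior volume, as in Bandeira et al. (2023). The failure occurs while $p/n\to0$, before the proportional regime studied for likelihood posteriors by Sáenz and Sur (2026).

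Theorem 4 supplies an objective prior with a finite-sample guarantee for every link and design. The prior follows the rule of Giummolè et al. (2019) and Nakagawa and Hashimoto (2021), whose justification is asymptotic. The closest finite-sample results that we know concern logistic regression: the volume bounds of Dowty (2014) and the design-dependent priors of Qian et al. (2024).

Section 2 sets out the model and the problem. Section 3 defines the posteriors that we study, and Section 4 states the theorems. Section 5 evaluates the bounds in examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Bayesian ordinal response model and the problem of vague priors

Let $y\in\{1,\dots,M\}$ and $x\in\mathbb R^p$. The model is
$$
f(y|x;\theta)=G(\delta_y-x^\top\beta)-G(\delta_{y-1}-x^\top\beta),
$$
where $\delta_0=-\infty$ and $\delta_M=\infty$. The link $G$ is a distribution function with a positive continuous density $g$. The cutpoints lie in $\Xi=\{\delta_1<\dots<\delta_{M-1}\}$. The parameter $\theta=(\beta,\delta)$ lies in $\Theta=\mathbb R^p\times\Xi$, which has dimension $d=p+M-1$.

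For data $D=\{(y_i,x_i)\}_{i=1}^n$, a prior density $\pi$ and a loss $\ell$, the general posterior is
$$
\pi(\theta|D)\propto\pi(\theta)\exp\Big\{-\sum_{i=1}^n\ell(y_i,x_i;\theta)\Big\}.\tag{1}
$$
Priors are continuous and positive, and may be improper. We write $\Pi(\cdot|D)$ for posterior probability. When the normalizing constant is infinite, every compact set is given probability zero.

The standard posterior has $\ell=-\log f$. The density-power and $\gamma$-general posteriors have $\ell=-r$, where $r$ is respectively
$$
r_{DP}(y|x;\theta)=\frac{f(y|x;\theta)^\alpha}{\alpha}-\frac1{1+\alpha}\sum_{m=1}^M f(m|x;\theta)^{1+\alpha},
\qquad
r_\gamma(y|x;\theta)=\frac1\gamma\left(\frac{f(y|x;\theta)}{\|f(\cdot|x;\theta)\|_{1+\gamma}}\right)^{\gamma},
$$
with $\alpha,\gamma>0$. Both scores are bounded. Put $R(D|\theta)=\sum_i r(y_i|x_i;\theta)$. The $\gamma$-synthetic posterior is proportional to $\pi(\theta)\{\gamma R(D|\theta)/n\}^{n/\gamma}$ with $r=r_\gamma$.

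**Definition.** We say that $k$ outliers *overturn* the posterior at $D$ if the following holds for every $b\ne0$. There are sets $O_1,O_2,\dots$ of $k$ observations each such that
$$
\Pi(K|D\cup O_\nu)\to0\quad\text{for every compact }K\subset\{\theta\in\Theta:b^\top\beta>0\}.
$$
If $k$ is the smallest such number, the *breakdown point* is $k/(n+k)$.

In other words, however strongly the data support a positive effect $b^\top\beta$, the outliers force it to be nonpositive in the limit or drive $\theta$ out of every compact set. The two familiar kinds of loss fail in opposite ways.

**Example 1.** Take the standard posterior with any link, and add one observation $(m,\omega b)$ with $1<m<M$. On a compact $K$ as above, we have $b^\top\beta\ge\eta>0$, and the cutpoints lie in some interval $[-L,L]$. The new likelihood factor is at most $w(\omega b^\top\beta)$, where $w(t)=G(L-t)-G(-L-t)$.

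Since $\int w=2L$, the unnormalized mass of $K$ is $O(\omega^{-1}\int_{\omega\eta}^\infty w)=o(1/\omega)$ as $\omega\to\infty$. The slab $|b^\top\beta|\le1/\omega$ has unnormalized mass at least $c/\omega$. Hence one outlier overturns the posterior. This is a concrete form of the negative result of Momozaki and Nakagawa (2023).

**Example 2.** For the density-power and $\gamma$-general posteriors, $\exp\{R(D|\theta)\}$ is bounded above and away from zero. Under a proper prior, no fixed number of outliers overturns them. Under a flat prior on $\beta$, they are improper for every data set.

## 3 Equivariant general posteriors

### 3.1 Case: additive losses

Without prior information, conclusions should not depend on the units or the linear coding of the covariates. For an invertible matrix $A$, let $AD$ be the data with each $x_i$ replaced by $Ax_i$. We call (1) *equivariant at $D$* if, for every such $A$,
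$$
\pi(A^{-\top}\beta,\delta\,|\,AD)\propto\pi(\beta,\delta\,|\,D).
$$

**Proposition 1.** *Let $\ell$ be finite and continuous in $\theta$. Suppose that (1) is equivariant at some data set, and at every data set obtained from it by adding one observation. Then $\pi(\theta)$ does not depend on $\beta$. Moreover, for $x\ne0$, the loss is a function of $(y,x^\top\beta,\delta)$ up to a term free of $\theta$.*

A coherent, equivariant posterior thus has the form
$$
\pi(\theta|D)\propto\pi_0(\delta)\prod_{i=1}^n h(y_i,x_i^\top\beta,\delta).\tag{2}
$$

### 3.2 Case: losses of order $q$

To include pairwise and other composite losses, we allow a factor for each group of at most $q$ observations:
$$
\pi(\theta|D)\propto\pi(\theta)\prod_{1\le|I|\le q}h(y_I,X_I\beta,\delta).\tag{3}
$$
Here $I$ runs over subsets of the observations, $y_I=(y_i)_{i\in I}$ and $X_I\beta=(x_i^\top\beta)_{i\in I}$. For each group size, $h$ is positive, continuous and symmetric in the observations. The same $h$ is used when observations are added. We assume that $h$ does not become much larger as observations become more remote.

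**Condition (T).** For each group size $j\le q$, each $y\in\{1,\dots,M\}^j$ and each compact $K\subset\Xi$:

1. The function $h(y,\cdot,\cdot)$ is bounded on $\mathbb R^j\times K$.
2. For each $t\in\mathbb R^j$ with distinct nonzero coordinates, there is $C\ge1$ such that
$$h(y,\rho' t,\delta')\le C\,h(y,\rho s,\delta)$$
whenever $\|s-t\|\le1/C$, $\rho\ge C$, $\rho'\ge C\rho$ and $\delta,\delta'\in K$.

Condition (T) holds for all bounded losses. It holds for the likelihood whenever $g$ is monotone in both tails, which covers the probit, logit, log-log, Student and log-Pareto links. It is preserved by sums and positive multiples of losses, so every learning rate is allowed.

The following member of the class turns out to be extremal. Let $r$ be $r_{DP}$ or $r_\gamma$, let $\pi_0$ be proper, and let $\lambda>0$. Define
$$
\pi_\lambda(\theta|D)\propto\pi_0(\delta)\exp\{R(D|\theta)\}\prod_{|I|=q}\Big(1+\min_{i\in I}|x_i^\top\beta|\Big)^{-\lambda}.\tag{4}
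$$
This posterior is equivariant and satisfies (T). For $q=1$, it adds the small unbounded term $\lambda\log(1+|x^\top\beta|)$ to the divergence loss.

### 3.3 Case: volume prior

Let $e_m$ be the $m$th unit vector of $\mathbb R^{M-1}$ and put $z_{im}=(-x_i,e_m)$, so that $z_{im}^\top\theta=\delta_m-x_i^\top\beta$. We define the *volume posterior* by
$$
\pi_V(\theta|D)\propto v(\theta)\exp\{R(D|\theta)\},\qquad
v(\theta)=\det\Big(\sum_{i=1}^n\sum_{m=1}^{M-1}g(z_{im}^\top\theta)^2z_{im}z_{im}^\top\Big)^{1/2}.\tag{5}
$$
The matrix is half the expected Hessian of the ranked probability score $\sum_{i,m}\{1(y_i\le m)-G(z_{im}^\top\theta)\}^2$, so $v$ is a prior of Jeffreys type. The posterior is equivariant. It is not sequentially coherent, because $v$ is recomputed from all the covariates, including those of any outliers.

## 4 Robustness under flat, normal and volume priors

### 4.1 Case: flat prior

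For $n\ge q$, define
$$
k^*=\min\Big\{k:\ p\binom kq\ge\binom nq\Big\}.
$$
In particular, $k^*=\lceil n/p\rceil$ when $q=1$.

**Theorem 1.** *Assume (T). Let $D_0$ be a data set of size $n$ whose covariate vectors are nonzero, and distinct if $q\ge2$. Suppose that (3) is proper at $D_0$ under some prior that does not depend on $\beta$. Then $k^*$ outliers overturn (3) at every data set and under every prior.*

**Theorem 2.** *Let $D$ have size $n\ge qp$, and suppose that any $p$ of its covariate vectors are linearly independent. For $k<k^*$, choose $\lambda$ with*
$$
\lambda\binom nq>p\qquad\text{and}\qquad\lambda\binom kq<1.
$$
*Then (4) is proper. Moreover, there are positive constants $C,A,\zeta$ such that, for every set $O$ of at most $k$ observations and every Borel set $B$,*
$$
\frac1C\int_B(1+\|\beta\|)^{-A}\,\pi_\lambda(\theta|D)\,d\theta\ \le\ \Pi_\lambda(B|D\cup O)\ \le\ C\,\Pi_\lambda(B|D)^{\zeta}.
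$$

The proofs are in Appendices A.2.1 and A.2.2.

A suitable $\lambda$ exists precisely when $k<k^*$. The two inequalities in Theorem 2 show that these outliers can neither exclude an open set nor make the posterior degenerate. For data as in Theorem 2, the best breakdown point among proper flat-prior posteriors satisfying (T) is therefore exactly
$$
\frac{k^*}{n+k^*},\qquad\text{which tends to}\quad\frac1{1+p^{1/q}}\quad\text{as }n\to\infty.
$$
By Proposition 1, the value $1/(p+1)$ is, up to rounding, the best possible for coherent, equivariant posteriors satisfying (T).

Even this value requires a loss tuned to the sample size. The outliers in Theorem 1 work at every data set, however large. For a fixed loss, the breakdown point therefore tends to zero.

**Remark (vague proper priors).** Suppose that an additive loss satisfying (T) withstands $k$ outliers at some data set under some prior. By Theorem 1, (2) is improper for all data with nonzero covariates and $n\le kp$. Consider priors $\tau^{-p}\psi(\beta/\tau)\pi_0(\delta)$, where $\psi$ is a bounded, continuous and positive density. By Fatou's lemma, the posteriors for such data leave every compact set as $\tau\to\infty$. Approximating the flat prior does not avoid the trade-off.

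**Remark (other regression models).** The proof of Theorem 1 never uses that $y$ is ordinal, and $\delta$ may be any nuisance parameter in an open subset of a Euclidean space. The theorem thus applies to linear and generalized linear models under (T). It is consistent with the results of Gagnon et al. (2020), in which only the responses are outlying.

### 4.2 Case: normal prior

We now keep the bounded losses and use a proper prior. Assume the following sampling model.

- The number $M$ is fixed and $g$ is log-concave.
- The observations are independent, with $x_i\sim N(0,I_p)$ and $y_i|x_i\sim f(\cdot|x_i;\theta^\circ)$.
- The true cutpoints $\delta^\circ$ and the norm $\|\beta^\circ\|>0$ are fixed, while $p\to\infty$ and $p/n\to0$.

The prior is $N(0,\tau^2I_d)$ restricted to $\Theta$. Its scale $\tau=\tau_n$ is bounded away from zero, and we assume that
$$
\frac{p\log(\tau\sqrt p)}{n}\to\kappa\in[0,\infty].
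$$
Write $f^\circ=f(\cdot|x;\theta^\circ)$, and let $B^\circ=E\max_m f^\circ(m)$ be the best possible classification accuracy. For the density-power, $\gamma$-general and $\gamma$-synthetic posteriors respectively, define
$$
\Delta=\frac{E\|f^\circ\|_{1+\alpha}^{1+\alpha}}{\alpha(1+\alpha)}-\frac{B^\circ}\alpha+\frac1{1+\alpha},\qquad
\Delta=\frac{E\|f^\circ\|_{1+\gamma}-B^\circ}\gamma,\qquad
\Delta=\frac1\gamma\log\frac{E\|f^\circ\|_{1+\gamma}}{B^\circ}.
$$
Each is positive. We call a posterior *consistent* if $\Pi(\|\theta-\theta^\circ\|>\eta\,|\,D)\to0$ in probability for every $\eta>0$.

**Theorem 3.** *In this sampling model, the following hold.*

*(a) Each divergence posterior is consistent if $\kappa<\Delta$.*

*(b) If $\kappa>\Delta$, it satisfies $\Pi\big(\|\beta\|>(\tau\sqrt p)^{1-\eta}\,\big|\,D\big)\to1$ in probability for every $\eta\in(0,1)$.*

*(c) For the probit, logit, log-log and complementary log-log links, the standard posterior is consistent for every $\kappa$.*

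*(d) The posterior (4), with $q=1$, a fixed $\pi_0$ and $\lambda=2p/(2n-1)$, is consistent.*

The proof is in Appendix A.2.3.

In case (b), the model is correct and there are no outliers, yet a typical posterior draw predicts a single category almost with certainty. This is a property of the exact posterior, so a better sampler cannot repair it. It suggests an explanation for the drift reported by Momozaki and Nakagawa (2023), although their experiment has a signal that grows with $p$ and is not covered by the theorem.

The choice of $\lambda$ in (d) is admissible in Theorem 2 for $k=k^*-1$. The optimal breakdown point is thus attained by a consistent posterior.

### 4.3 Case: volume prior

**Theorem 4.** *Let $r$ be $r_{DP}$ or $r_\gamma$. There is a constant $C$, depending only on $M$ and the tuning parameter, with the following property for every link.*

*Let $D$ be any data set of size $n\ge d$ whose covariates do not lie in an affine hyperplane, and let $O$ be any set of $k$ observations. Then (5) is proper at $D\cup O$, and for every $s>0$,*
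$$
\Pi_V\Big(R(D|\theta)<\sup_{\theta'}R(D|\theta')-C\Big\{k+d\log\frac{en}d\Big\}-s\ \Big|\ D\cup O\Big)\le e^{-s}.
$$
*In the sampling model of Section 4.2, for every $\eta>0$ there is $\varepsilon>0$ such that*
$$
\sup_{|O|\le\varepsilon n}\Pi_V(\|\theta-\theta^\circ\|>\eta\,|\,D\cup O)\to0\quad\text{in probability.}
$$

The proof is in Appendix A.2.4.

The first statement says that the contaminated posterior fits the clean data nearly as well as the best parameter does. It needs no bound on the covariates or the coefficients, and it does not assume that the link is correct. In the second statement $\varepsilon$ stays fixed as $p\to\infty$. Theorem 1 rules this out for every flat-prior posterior of fixed order that satisfies (T).

## 5 Numerical illustrations

The table gives $k^*$ for two problem sizes used by Momozaki and Nakagawa (2023). Under the conditions of Theorem 1, this many outliers suffice whatever loss is chosen.

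| Problem | $q=1$ | $q=2$ | $q=3$ |
|---|---|---|---|
| Sampler comparison: $n=200$, $p=20$ | 10 | 46 | 75 |
| Affairs data: $n=601$, $p=18$ | 34 | 143 | 230 |

For Theorem 3, take the binary probit model with $\delta^\circ=0$ and $\|\beta^\circ\|=1$, and the density-power posterior with $\alpha=1$. The success probability is uniform on $(0,1)$, so $\Delta=\frac13-\frac34+\frac12=\frac1{12}$. The transition occurs asymptotically at $n=12\,p\log(\tau\sqrt p)$.

## 6 Conclusion and remarks

The non-robustness of the standard posterior and the impropriety of the divergence posteriors are the two ends of one trade-off. A loss must grow fast enough to offset the volume of a $p$-dimensional parameter space. A fraction $1/p$ of the observations can then offset the volume in a single direction, and this is enough to overturn an effect.

A higher breakdown point requires prior information, or a criterion in which observations interact. Theorem 3 shows how informative a normal prior must be for the divergence posteriors. Theorems 2 and 4 show what interaction can achieve.

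The results have several limits. Theorem 1 uses (T), and we do not know the optimal constant for losses with oscillating tails. Like other breakdown results, it allows arbitrarily remote outliers. Theorem 3 is proved for Gaussian covariates and a fixed signal strength. Theorem 4 bounds the influence of outliers without claiming their exact rejection, and we have not studied how to sample from (5).

## Appendix

### A.1 Proof of Proposition 1

Fix $\delta_*\in\Xi$ and normalize the loss so that $\ell(y,x;0,\delta_*)=0$. Divide the equivariance relation for the enlarged data by the relation for the original data. Evaluating at $(0,\delta_*)$ identifies the constant, and we obtain
$$
\ell(y,Ax;A^{-\top}\beta,\delta)=\ell(y,x;\beta,\delta).
$$
It follows that $\pi(A^{-\top}\beta,\delta)=c(A)\pi(\beta,\delta)$, and $\beta=0$ gives $c(A)=1$. Taking $A=\omega I_p$ with $\omega\to\infty$ gives $\pi(\beta,\delta)=\pi(0,\delta)$.

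For $x\ne0$, choose $A$ such that $Ax$ is the first unit vector $e$. The first coordinate of $A^{-\top}\beta$ is then $x^\top\beta$. Apply the identity again with $\operatorname{diag}(1,\omega,\dots,\omega)$ and let $\omega\to\infty$. This gives $\ell(y,x;\beta,\delta)=\ell(y,e;(x^\top\beta)e,\delta)$. ∎

### A.2 Proofs of the theorems in Section 4

Constants denoted by $c$ and $C$ are positive and may change from line to line.

#### A.2.1 Proof of Theorem 1

Write $D_0=\{(y_i,x_i)\}_{i=1}^n$ and $k=k^*$, so that $q\le k\le n$. Choose $u$ such that the numbers $t_i=x_i^\top u$ are nonzero, and distinct if $q\ge2$. Fix a closed ball $K_0\subset\Xi$ with centre $\delta_*$, and put
$$
h_I(\rho)=h(y_I,\rho t_I,\delta_*),\qquad H(\rho)=\prod_{1\le|I|\le q}h_I(\rho).
$$
Multiplying $h$ by a constant does not change the posterior. By the first part of (T), we may therefore assume $h_I\le1$.

*Step 1: propriety forces decay.* By the second part of (T), there are a constant $C$ and a closed ball $U$ centred at $u$, with $0\notin U$, such that
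$$
h_I(C\rho)\le C\,h(y_I,X_I\beta,\delta)
$$
for all $I$, $\rho\ge C$, $\beta\in\rho U$ and $\delta\in K_0$. The prior is flat in $\beta$, so the unnormalized mass of $\rho U\times K_0$ is at least $c\rho^pH(C\rho)$. The total mass is finite and $\rho U$ leaves every bounded set, so this mass tends to zero. Hence
$$
H(\rho)=o(\rho^{-p}).\tag{A.1}
$$

*Step 2: a subsample inherits its share of the decay.* For a set $S$ of $k$ indices, let $H_S$ be the product of the $h_I$ with $I\subset S$. If $S$ is chosen uniformly at random, then
$$
\Pr(I\subset S)=\binom k{|I|}\Big/\binom n{|I|}\ \ge\ \binom kq\Big/\binom nq\ \ge\ \frac1p.
$$
Since $\log h_I\le0$, we have $E\log H_S(\rho)\le p^{-1}\log H(\rho)$. By (A.1), $\min_SH_S(\rho)=o(1/\rho)$.

There are finitely many sets $S$. Thus one of them satisfies $\rho_\nu H_S(\rho_\nu)\to0$ along some sequence $\rho_\nu\to\infty$. Choose $\omega_\nu$ with
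$$
\omega_\nu/\rho_\nu\to\infty,\qquad\omega_\nu H_S(\rho_\nu)\to0.\tag{A.2}
$$

*Step 3: the outliers.* Fix any data set $D$, any prior and any $b\ne0$. Put
$$
O_\nu=\{(y_i,\ \omega_\nu t_ib):i\in S\}.
$$
Let $K\subset\{\theta\in\Theta:b^\top\beta>0\}$ be compact. Then $\omega_\nu b^\top\beta/\rho_\nu\to\infty$ uniformly on $K$. Apply the second part of (T) with $s=t=t_I$, $\rho=\rho_\nu$ and $\rho'=\omega_\nu b^\top\beta$. For large $\nu$, the factors that involve only outliers have product at most $CH_S(\rho_\nu)$ on $K$. The prior and all other factors are bounded on $K$, uniformly in $\nu$. So the unnormalized mass of $K$ is at most $CH_S(\rho_\nu)$.

Next consider the set
$$
\{\beta:\|\beta\|\le1,\ |b^\top\beta|\le1/\omega_\nu\}\times K_0.
$$
Its volume is at least $c/\omega_\nu$. On this set, all linear predictors of $D\cup O_\nu$ are bounded uniformly in $\nu$. By continuity and positivity, the unnormalized density is at least $c$ there. The normalizing constant is therefore at least $c/\omega_\nu$, and (A.2) gives
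$$
\Pi(K|D\cup O_\nu)\le C\omega_\nu H_S(\rho_\nu)\to0.\qquad∎
$$

#### A.2.2 Proof of Theorem 2

*Step 1: propriety.* Since $r$ is bounded and $\pi_0$ is proper, it suffices to integrate the last product in (4) over $\beta$. Split $\mathbb R^p$ according to the order of the numbers $s_i=\log(1+|x_i^\top\beta|)$. After relabelling, consider the region $s_1\le\dots\le s_n$, and put $s_0=0$.

Exactly $\binom{n-j}q$ groups of size $q$ avoid the first $j$ indices. Hence
$$
\sum_{|I|=q}\min_{i\in I}s_i\ \ge\ \sum_{j=0}^{p-1}\binom{n-j}q(s_{j+1}-s_j).
$$
Use $x_1^\top\beta,\dots,x_p^\top\beta$ as coordinates. For each choice of their signs, pass to the increments $\xi_j=s_{j+1}-s_j\ge0$. The Jacobian is a constant times $\exp(s_1+\dots+s_p)=\exp\{\sum_j(p-j)\xi_j\}$. The integral over the region is thus at most
$$
C\prod_{j=0}^{p-1}\int_0^\infty\exp\Big[-\Big\{\lambda\binom{n-j}q-(p-j)\Big\}\xi\Big]d\xi.
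$$
A union bound and $n\ge qp$ give
$$
\binom{n-j}q\Big/\binom nq\ \ge\ 1-\frac{jq}n\ \ge\ 1-\frac jp.
$$
Since $\lambda\binom nq>p$, every expression in braces is positive, and the integral is finite.

*Step 2: bounded marginal densities.* The score is bounded and the functions $s_i$ are Lipschitz in $\beta$. A shift of $\beta$ by a vector of norm at most one therefore changes $\pi_\lambda(\theta|D)$ by at most a constant factor. For any unit vector $e$, the posterior density of $e^\top\beta$ at a point is then at most $C$ times its integral over an adjacent unit interval, and so is at most $C$. Writing $E_D$ for expectation under $\pi_\lambda(\cdot|D)$, we obtain
$$
\sup_{\|e\|=1}E_D|e^\top\beta|^{-\sigma}<\infty\qquad(0\le\sigma<1).\tag{A.3}
$$

*Step 3: the effect of the outliers.* Let $m(\beta)$ be the minimum of $1$ and the numbers $|x_i^\top\beta|/\|x_i\|$, taken over outliers with $x_i\ne0$. For a group $I$ that consists only of outliers,
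$$
m(\beta)\le\frac{1+\min_{i\in I}|x_i^\top\beta|}{1+\min_{i\in I}\|x_i\|}\le1+\|\beta\|.
$$
For a group that contains an observation of $D$,
$$
1\le1+\min_{i\in I}|x_i^\top\beta|\le C(1+\|\beta\|).
$$
After dropping factors free of $\theta$, we can write $\pi_\lambda(\theta|D\cup O)\propto w(\theta)\pi_\lambda(\theta|D)$, where
$$
c(1+\|\beta\|)^{-A}\le w(\theta)\le C\,m(\beta)^{-\lambda\binom kq}.
$$
The constants do not depend on $O$.

Choose $a>1$ with $a\lambda\binom kq<1$. By (A.3), $E_Dw^a\le C$, and hence $c\le E_Dw\le C$. The lower bound of the theorem follows at once. Hölder's inequality gives the upper bound with $\zeta=1-1/a$. ∎

#### A.2.3 Proof of Theorem 3

The three divergence posteriors are proportional to $\pi(\theta)\exp\{n\varphi(R(D|\theta)/n)\}$. Here $\varphi(s)=s$, except that $\varphi(s)=\gamma^{-1}\log(\gamma s)$ in the synthetic case. In each case $\varphi$ is continuous and strictly increasing. Put $S(\theta)=E\,r(y|x;\theta)$ and $S^\circ=S(\theta^\circ)$. Inequalities that involve the data are understood to hold with probability tending to one.

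*Step 1: uniform convergence.* We claim that
$$
\sup_\theta|R(D|\theta)/n-S(\theta)|\to0\quad\text{in probability.}\tag{A.4}
$$
For each $y$, the score is a uniformly continuous function of the cumulative probabilities $G(\delta_m-x^\top\beta)$. Round these down to multiples of $1/J$. For large fixed $J$, this changes the score by a uniformly small amount.

The rounded probabilities are determined by at most $MJ$ half-spaces. By Sauer's lemma, they take at most $\{2en/(p+1)\}^{(p+1)MJ}=e^{o(n)}$ patterns on any $2n$ points. Symmetrization and Hoeffding's inequality give uniform convergence for the rounded score. Letting $J\to\infty$ proves (A.4).

*Step 2: the expected score.* By rotation invariance, $S$ can be computed with $\beta$ and $\beta^\circ$ in $\mathbb R^2$. All constants in this step are therefore free of $p$. The scores are strictly proper, by strict convexity of $t^{1+\alpha}$ for $r_{DP}$ and by Hölder's inequality for $r_\gamma$. Thus $\theta^\circ$ is the unique maximizer of $S$, even when tied or infinite cutpoints are allowed.

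Let $S_\infty$ be the best expected score of a prediction that is a point mass at each $x$. It equals $B^\circ/\alpha-1/(1+\alpha)$ for $r_{DP}$ and $B^\circ/\gamma$ for $r_\gamma$. Since $f^\circ$ is never a point mass, $S_\infty<S^\circ$. Direct substitution gives $\Delta=\varphi(S^\circ)-\varphi(S_\infty)$.

For each $T>0$, we have $\Pr(|\delta_m-x^\top\beta|\le T)\le T/\|\beta\|$. The prediction therefore approaches a point mass in probability as $\|\beta\|\to\infty$, uniformly in $\delta$. Together with compactness for bounded $\beta$, this gives
$$
\limsup_{\|\beta\|\to\infty}\ \sup_\delta S(\theta)\le S_\infty,\qquad
\sup_{\|\theta-\theta^\circ\|\ge\eta}S(\theta)\le S^\circ-c(\eta),\tag{A.5}
$$
where $c(\eta)>0$.

The value $S_\infty$ is approached on a cone. Indeed, log-concavity of $g$ gives the family $g(z-t)$ a monotone likelihood ratio, and grouping $z$ into ordered intervals preserves this property. The largest mode of $f^\circ$ is thus nondecreasing in $x^\top\beta^\circ$. So the best classifier is a threshold rule in $x^\top\beta^\circ$.

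Perturb its thresholds to make them strictly increasing. For each $\epsilon>0$, we obtain an angle $\vartheta>0$ and a bounded open box $V\subset\Xi$ such that, for large $\|\beta\|$,
$$
S(\theta)\ge S_\infty-\epsilon\quad\text{whenever }\angle(\beta,\beta^\circ)\le\vartheta\text{ and }\delta/\|\beta\|\in V.\tag{A.6}
$$

*Step 3: prior masses.* Put $\Lambda=p\log(\tau\sqrt p)$. Let $V_p$ be the volume of the unit ball in $\mathbb R^p$. Then $V_p=p^{-p/2}e^{O(p)}$ and $V_p\le(2\pi e/p)^{p/2}$. For every $L>0$ and every fixed small $\eta'>0$,
$$
\Pi(\|\beta\|\le L)\le(\sqrt e\,L)^pe^{-\Lambda},\qquad
\Pi(\|\theta-\theta^\circ\|\le\eta')\ge e^{-(1+o(1))\Lambda-O(p)}.\tag{A.7}
$$

The part of the cone (A.6) on which $\tau\sqrt p\le\|\beta\|\le2\tau\sqrt p$ has prior mass at least $e^{-O(p)}$. To see this, note that the condition on $\|\beta\|$ has probability tending to $1/2$. The independent angular condition has probability at least $e^{-O(p)}$. Given such a $\beta$, the set $\|\beta\|V$ has volume at least $c\tau^{M-1}$, and the density of $\delta$ on it is at least $\tau^{-(M-1)}e^{-O(p)}$.

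*Step 4: parts (a) and (b).* Fix $\epsilon>0$. By (A.4) and (A.5), there is a fixed $L$ such that
$$
\varphi(R(D|\theta)/n)\le\varphi(S_\infty)+\epsilon\quad\text{whenever }\|\beta\|>L.\tag{A.8}
$$

Suppose that $\kappa<\Delta$. Integrating over a small ball around $\theta^\circ$ shows that the normalizing constant is at least $\exp[n\{\varphi(S^\circ)-\kappa-\epsilon\}]$. By (A.8), the posterior mass of $\{\|\beta\|>L\}$ is at most $e^{-n(\Delta-\kappa-2\epsilon)}$.

By (A.5) and (A.7), the posterior mass of $\{\|\beta\|\le L,\ \|\theta-\theta^\circ\|>\eta\}$ is at most $e^{-n(c'-2\epsilon)}$. Here $c'>0$ depends on $\eta$ but not on $\epsilon$ or $L$. Taking $\epsilon$ small proves (a).

Suppose that $\kappa>\Delta$. Integrating over the cone shows that the normalizing constant is at least $\exp[n\{\varphi(S_\infty)-\epsilon\}]$. By (A.7) and (A.8),
$$
\Pi(\|\beta\|\le L\,|\,D)\le e^{n(\Delta+2\epsilon)-\Lambda},\qquad
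\Pi\big(L<\|\beta\|\le(\tau\sqrt p)^{1-\eta}\,\big|\,D\big)\le e^{3n\epsilon-\eta\Lambda}.
$$
Both bounds tend to zero for small $\epsilon$, which proves (b).

*Step 5: part (c).* Let $N(\theta)$ be the negative log-likelihood minus its value at $\theta^\circ$. It is convex because $g$ is log-concave (Pratt, 1981). For the four links, $|\log f(y|x;\theta)|\le Ce^{|x^\top\beta|}$ when $\delta$ is near $\delta^\circ$. Near $\theta^\circ$, the expected loss is therefore continuous and its second moment is bounded.

Take $\eta$ small. The argument of Step 1 applies to $\min(-\log f,T)$. By Dini's theorem in the reduced two-dimensional problem, its expectation converges to that of $-\log f$ as $T\to\infty$, uniformly on the sphere $\|\theta-\theta^\circ\|=\eta$. Hence $N\ge c_1n$ on this sphere for some $c_1>0$. Convexity gives $N(\theta)\ge c_1n\|\theta-\theta^\circ\|/\eta$ outside it, so
$$
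\int_{\|\theta-\theta^\circ\|>\eta}e^{-N(\theta)}d\theta\le V_d\,e^{-c_1n+o(n)}.
$$
By Chebyshev's inequality, the average of $N$ over a sufficiently small fixed ball around $\theta^\circ$ is at most $c_1n/2$. By Jensen's inequality, the integral of $e^{-N}$ over that ball is at least $V_d\,e^{-c_1n/2-O(d)}$. On that ball, the prior density is within a constant factor of its supremum. This proves (c).

*Step 6: part (d).* Regard the last product in (4) as an unnormalized prior on $\beta$, with total mass $W$. With $Z$ standard normal, splitting the integral at $\|\beta\|=1$ gives
$$
EW\le V_p\Big\{1+\frac p{\lambda n-p}\big(E|Z|^{-\lambda}\big)^n\Big\}=V_p\{1+(2n-1)e^{O(p)}\}.
$$
By Markov's inequality, $W\le V_pe^{o(n)}$.

On a fixed ball around $\beta^\circ$, the product is at least $\exp(-\lambda\sum_i|x_i^\top\beta|)\ge e^{-O(p)}$, because the Gaussian design matrix has operator norm $O(\sqrt n)$. Every fixed ball around $\theta^\circ$ therefore has prior mass at least $e^{-o(n)}$. Consistency follows from (A.4) and (A.5). ∎

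#### A.2.4 Proof of Theorem 4

We first treat the case in which $O$ is empty. Relabel the vectors $z_{im}$ as $z_1,\dots,z_N$, where $N=n(M-1)$. They span $\mathbb R^d$ by the assumption on the covariates. Extend $v$ to all of $\mathbb R^d$ by the formula in (5), and put $u_j(\theta)=G(z_j^\top\theta)$.

*Step 1: total volume.* This step follows Dowty (2014). For a set $S$ of $d$ indices, let
$$
J_S(\theta)=|\det(z_j)_{j\in S}|\prod_{j\in S}g(z_j^\top\theta).
$$
A change of variables shows that $\int J_S$ is zero or one. The Cauchy–Binet formula gives $v^2=\sum_SJ_S^2$. Hence
$$
\int_{\mathbb R^d}v\le\binom Nd,\qquad\sum_SJ_S\le\binom Nd^{1/2}v.\tag{A.9}
$$
In particular, the prior is proper.

*Step 2: local volume.* Fix $\theta'\in\Theta$ and $\mu\ge1$. We count the vertices of a random polyhedron, a device related to the fiducial construction of Hannig (2013). Let $E_j^+$ and $E_j^-$ be independent exponential variables with rate $\mu$, and put
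$$
Q=\{\theta\in\mathbb R^d:-E_j^-\le u_j(\theta)-u_j(\theta')\le E_j^+\text{ for all }j\}.
$$
Since $G$ is increasing, $Q$ is a polyhedron containing $\theta'$.

Both constraints for index $j$ are vacuous with probability $e^{-\mu u_j(\theta')}e^{-\mu(1-u_j(\theta'))}=e^{-\mu}$. Fix $d$ linearly independent vectors $z_j$. With probability $(1-e^{-\mu})^d\ge2^{-d}$, each of them carries a nonvacuous constraint. On this event $Q$ contains no line, and so it has a vertex.

Every vertex is the intersection of $d$ constraint hyperplanes with independent normals. Fix their index set $S$ and the sign of each constraint. On the region where the differences $u_j(\theta)-u_j(\theta')$, $j\in S$, have these signs, the intersection point has sub-probability density
$$
\mu^dJ_S(\theta)\exp\Big\{-\mu\sum_{j\in S}|u_j(\theta)-u_j(\theta')|\Big\}.
$$
Given this point, all other constraints hold with probability $\exp\{-\mu\sum_{j\notin S}|u_j(\theta)-u_j(\theta')|\}$. Summing over index sets and signs bounds the expected number of vertices, so
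$$
2^{-d}\le\mu^d\int_{\mathbb R^d}e^{-\mu\|u(\theta)-u(\theta')\|_1}\sum_SJ_S(\theta)\,d\theta.
$$

The function $v$ is symmetric in the cutpoints. Sorting the cutpoints of $\theta$ does not increase $\|u(\theta)-u(\theta')\|_1$, because those of $\theta'$ are ordered. Let $\bar v$ be $v$ normalized to a probability density on $\Theta$. By (A.9),
$$
\int_\Theta e^{-\mu\|u(\theta)-u(\theta')\|_1}\,\bar v(\theta)\,d\theta\ \ge\ (2\mu)^{-d}\binom Nd^{-3/2}.\tag{A.10}
$$

*Step 3: the normalizing constant.* Let $a$ be the minimum of $1$ and the tuning parameter. The score is Hölder continuous in the cumulative probabilities with respect to the $\ell_1$ norm. The exponent is $a$, and the constant $C_0\ge1$ depends only on $M$ and the tuning parameter.

For $t\ge0$, we have $t^a\le d/n+(n/d)^{1/a}t$. With $\mu=C_0(n/d)^{1/a}$, it follows that
$$
R(D|\theta)\ge R(D|\theta')-C_0d-\mu\|u(\theta)-u(\theta')\|_1.
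$$
Combine this with (A.10) and $\binom Nd\le(eN/d)^d$. Since $\theta'$ is arbitrary,
$$
\log\int_\Theta e^{R(D|\theta)}\bar v(\theta)\,d\theta\ \ge\ \sup_{\theta'}R(D|\theta')-Cd\log(en/d).
$$
Because $\bar v$ is a probability density, the set on which $R(D|\theta)$ falls more than $s$ below the right-hand side has posterior mass at most $e^{-s}$.

*Step 4: the outliers.* Apply this bound to $D\cup O$. The term $R(O|\theta)$ varies by at most $Ck$ over $\Theta$. Also, $d\log\{e(n+k)/d\}\le d\log(en/d)+k$. This proves the first statement.

For the second statement, (A.4) and (A.5) give, with probability tending to one,
$$
R(D|\theta)\le R(D|\theta^\circ)-c(\eta)n/2\quad\text{whenever }\|\theta-\theta^\circ\|>\eta.
$$
Take $\varepsilon=c(\eta)/(8C)$ and $s=c(\eta)n/8$. Since $d\log(en/d)=o(n)$, the first statement gives the result uniformly over $O$. ∎
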